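# When Do Final Answers Teach Transformers to Reason on Trees? A Trichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

To evaluate a tree-shaped program, a transformer must learn where each operand is defined. We determine how hard this routing is to learn from final answers alone, in a model where attention must pick each operand out of $n$ candidates. To every finite tree computation and every pattern of weight sharing we attach an integer $\ell$, the *routing leap*. A polynomial-time learner succeeds with $O(n^\ell\log n)$ examples, and a statistical query lower bound matches this up to logarithmic factors. Ordinary stochastic gradient training of all attention heads, with random restarts, succeeds with $n^{O(\ell)}$ examples on every task. It needs no curriculum and no assumption on the landscape. We then classify all finite gate sets with a stationary leaf distribution. For a looped transformer trained on complete formulas of size $m$, learning takes polynomial, quasi-polynomial or stretched-exponential time in $m$. No other behavior occurs, and no statistical query algorithm reaches a faster class. AND/OR, randomly negated majority, and XOR realize the three cases.

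## 1 Introduction

Transformers can evaluate a tree by writing intermediate results bottom-up as a Chain-of-Thought (CoT) (Yehudai et al., 2025). Whether training finds this procedure is less well understood.

Anonymous (2027) study a model in which attention learns the routing and a fixed module applies the operations. They prove that gradient descent converges if every intermediate value is supervised and the gradient satisfies a positive *drive floor*. They certify the floor for some trees of height two, and they leave partial supervision open.

With final answers only, parities and permutation compositions are known to be hard (Wies et al., 2023; Wang et al., 2025). These examples do not tell us what happens for a given set of operations. Two questions remain.

**(Q1)** For which tree computations does gradient training learn the routing from final answers alone?

**(Q2)** When training is slow, is the optimizer at fault or the task?

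We answer both questions for a program version of that model.

- *Convergence on every task.* The expected reward is a polynomial with nonnegative coefficients in one scalar per head, at all values of the weights (Theorem 1). This gives convergence from random initialization, with finite samples and no drive floor (Theorem 2). For a fixed task, the operations can be learned at the same time (Proposition 2).
- *The exact exponent.* The routing leap is the sample exponent of efficient statistical query (SQ) learning (Theorem 3). Gradient training is therefore optimal up to a universal constant factor in the exponent.
- *A classification of gate sets.* As the depth $K$ grows, the leap is bounded, linear or exponential in $K$ (Theorem 4).

Some examples with uniform leaves:

| Gates | Routing leap | Learning time |
|---|---|---|
| AND or OR, equally likely | $1$ | $\mathrm{poly}(m)$ |
| Majority of three | at most $4$ | $\mathrm{poly}(m)$ |
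| Majority or its negation, equally likely | $K+1$ | $m^{\Theta(\log m)}$ |
| XOR | $2^K+1$ | $\exp(m^{\Theta(1)})$ |

### 1.1 Related Works

**Compositional reasoning tasks.** The fixed multilinear module, the height schedule, and the reading of a soft rollout as an average of hard executions come from Anonymous (2027). Hidden permutations as the object of learning come from Wang et al. (2025). For a chain of $k$ lookups they prove an $n^{\Omega(k)}$ SQ lower bound by a correlation computation, and they give an efficient algorithm that uses easier examples. We treat all trees and operations, identify the exponent, and match it without easier examples.

**Learning from outcomes.** Huang et al. (2026) and Ran-Milo et al. (2026) show the importance of short instances for policy gradient on particular chain tasks. Barzilai et al. (2026) prove convergence assuming that correct steps have an advantage.

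The closest optimization result is by Chen et al. (2026). For independent softmax selectors with product rewards, they define a max–min "reward-leap order" and prove that it governs gradient flow under the best task schedule. General rewards need a no-cancellation assumption. Our staged argument is similar in outline. Here the absence of cancellation is proved for every tree computation, the exponent depends on distances in the tree, and the lower bound covers all SQ algorithms.

**Spectral complexity of learning.** The idea of a leap is due to Abbe et al. (2023), and Joshi et al. (2024) relate it to query complexity for sparse functions. Our lower bound uses the average-correlation method of Feldman et al. (2017). Our sample-optimal learner averages over random weights, in the spirit of Damian et al. (2023). Li and Mossel (2025) derive learning lower bounds from the noise sensitivity of hierarchical functions. The growth of degree under composition of resilient gates, which underlies our third class, is classical.

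**Notations.** We write $N=n-1$, $e_y$ for a one-hot vector, and $\langle\cdot,\cdot\rangle$ for the Euclidean, Frobenius or $L^2$ inner product. Throughout, $n\ge3$.

## 2 Problem Setup and Transformer Architecture

A *task* is a rooted ordered tree $\mathcal T$ with $m\ge2$ vertices, called positions, and root $o$. Position $v$ has a finite label set $\Omega_v$ with a full-support law $\nu_v$. A rule $f_v$ computes its value, in a finite alphabet, from its label and its children's values. Labels stand for gate symbols and leaf inputs. Let $F(\xi)$ be the value at $o$ under labels $\xi$, and put $\nu=\bigotimes_v\nu_v$.

The edge above each position $v\ne o$ is assigned a head $h(v)\in[r]$. This covers a single looped head, one head per child slot, and separate heads in each layer. Values may be tuples, so an answer that includes part of the CoT is also a task.

### 2.1 Embedding Construction

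An instance $x$ is a program made of $n$ interleaved copies of $\mathcal T$.

**Definition 1 (Instances).** Each position $v$ has $n$ lines $(v,i)$, where $i\in[n]$ is the name of the line. Line $(v,i)$ carries a label $\xi_{v,i}\sim\nu_v$ and, for each child position $c$, an operand name $\sigma_c(i)$. Each $\sigma_c$ is a uniform permutation of $[n]$, and all these variables are independent. Operand name $k$ refers to line $(c,\pi_{h(c)}(k))$, where $\pi_1,\dots,\pi_r$ are fixed unknown permutations. The answer $y$ is the value of line $(o,1)$.

Each line is one token, with one-hot blocks for its position, name, operand names and label, and a writable value block. The permutations express that an untrained network does not know how operand embeddings correspond to name embeddings. The training procedure below is equivariant, so the case $\pi_h=\mathrm{id}$ is no easier for it.

### 2.2 Transformer Architecture and Iterative CoT Process

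The parameters are score matrices $\theta=(Z^1,\dots,Z^r)$ in $\mathbb R^{n\times n}$. Let $P_h$ be the columnwise softmax of $Z^h$. A mask restricts the read for child position $c$ to the $n$ lines at that position. CoT step $t$ writes all lines of height $t$:

$$u_{v,i,c}=\sum_{j}P_{h(c)}[j,\sigma_c(i)]\,z_{c,j},\qquad z_{v,i}=\sum_{(y_c)}e_{f_v(\xi_{v,i},(y_c))}\prod_c u_{v,i,c}(y_c).$$

Later steps read the model's own predictions. The output is the probability vector $z_P(x)=z_{o,1}$. The definition makes sense for any tuple $P$ of column-stochastic matrices.

## 3 Expressive Capacity

An *execution* of $P$ sets $j_o=1$ and, for each child $c$ of each position $v$, draws $j_c\sim P_{h(c)}[\cdot,\sigma_c(j_v)]$. Write $\xi_j=(\xi_{v,j_v})_v$ for the labels it visits.

**Proposition 1.** *We have $z_P(x)=\mathbb E[e_{F(\xi_j)}\mid x]$. In particular, the permutation matrices $\Pi_h$ of the $\pi_h$ give $z_\Pi(x)=e_y$.*

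This follows by induction on height, since different children use independent draws. It is the analogue of Lemma 5 of Anonymous (2027). The scores $Z^h=\beta\Pi_h$ thus solve the task as $\beta\to\infty$.

## 4 Training Dynamics and Convergence Analysis

### 4.1 Training Process

Training maximizes the probability of the correct answer, $J(\theta)=\mathbb E\,z_P(x)_y$. Equivalently, it minimizes the $\ell_1$ loss at the root. All scores start as independent uniform signs, and

$$\theta_{t+1}=\theta_t+\eta\,(\nabla J(\theta_t)+\mathrm{err}_t),\qquad\|\mathrm{err}_t\|_\infty\le\tau. \tag{1}$$

The errors may be adversarial, so (1) includes minibatch training.

An *SQ learner* (Kearns, 1998) submits functions $\phi$ with $\mathbb E_x\sum_{y'}\phi(x,y')^2\le1$ and receives $\mathbb E\phi(x,y)$ up to a tolerance $\tau$. After scaling, this includes all bounded queries and all coordinates of $\nabla J$. As usual, $\tau^{-2}$ plays the role of the sample size.

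Let $e_F=\sum_SF_S$ be the Efron–Stein decomposition under $\nu$ (Efron and Stein, 1981). The component $F_S$ depends only on the labels at the positions in $S$ and has mean zero in each of them. The weights $W_S=\|F_S\|^2$ sum to one. Call $S$ *spectral* if $W_S>0$.

**Definition 2 (Routing leap).** For $H\subseteq[r]$, contract all edges with heads in $H$ to obtain the tree $\mathcal T/H$. Let $S_H$ be the set of its non-root vertices that contain a member of $S$. If $S_H\neq\emptyset$, let $d_H(S)$ be the least distance in $\mathcal T/H$ between two distinct members of $S_H\cup\{o\}$, and put

$$\operatorname{ord}_H(S)=|S_H|+d_H(S)-1 .$$

Otherwise put $\operatorname{ord}_H(S)=\infty$. Let $w(H)$ be the least order of a spectral set, and call $H$ *incomplete* if $w(H)<\infty$. The routing leap is

$$\ell=\max_{H\text{ incomplete}}w(H).$$

We assume that $F$ depends on some non-root label, so $\emptyset$ is incomplete. A head is *relevant* if it occurs on a path from $o$ to a label on which $F$ depends. Thus $H$ is incomplete exactly when it misses a relevant head.

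Think of $H$ as the heads already learned. An execution that is otherwise untrained finds each member of $S_H$ by luck. The answer rewards better routing only when a chain of correct lookups joins two of these finds, or joins one of them to the root.

### 4.2 Theoretical Results

**Theorem 1 (Exact reduction).** *There are polynomials $\Psi_S$ of degree less than $m$, with nonnegative coefficients and $\Psi_S(\mathbf 1)=1$, such that for all column-stochastic $P$ and doubly stochastic $P'$,*

$$\mathbb E\langle z_P(x),z_{P'}(x)\rangle=\Psi(\gamma):=\sum_SW_S\Psi_S(\gamma),\qquad\gamma_h=\frac{\langle P_h,P'_h\rangle-1}{N}.$$

*In particular, $J(\theta)=\Psi(\gamma)$ with $P'=\Pi$.*

Once all heads are at least as good as chance, improving one head never weakens the drive $\partial_h\Psi$ of another. The proof is in Appendix A.

**Theorem 2 (Convergence on every task).** *Suppose that every incomplete $H$ has a set $S$ with $\operatorname{ord}_H(S)\le L$ and $W_S\ge\kappa>0$. Let $n$ exceed an absolute constant, and take any $\varepsilon\in(0,1)$ and $\eta>0$. Put*

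$$R=\frac{832\,m\,n^{2L}}{\kappa\varepsilon}\log\frac{208\,mn}{\varepsilon},\qquad T=r\lceil R/\eta\rceil,$$

*and let $\tau\le1/(4n\eta T)$. With probability at least $3^{-r}$ over the initialization, the following holds for every error sequence in (1). At time $T$, each column of each relevant head has mass at least $1-\varepsilon/(4m)$ on its correct entry. Hence $z_P(x)_y\ge1-\varepsilon$ on every instance.*

Every task satisfies the hypothesis with $L=\ell$ and some $\kappa$ independent of $n$. For a fixed task and accuracy, $\eta=R$ gives $\widetilde O(n^{4\ell+2})$ examples, and $\eta=1$ also gives $n^{O(\ell)}$. This holds for backpropagation and for REINFORCE on sampled executions. Taking the best of $O(3^r\log(1/\delta))$ runs on held-out data raises the success probability to $1-\delta$. The proofs are in Appendix B.

**Unknown operations.** Replace each rule by concatenation and add a trainable linear readout $\Theta$. The output becomes $\tilde z(x)=\mathbb E[\Theta(\xi_j)\mid x]$. This network knows nothing about $F$, and its value blocks have width at most $\prod_v|\Omega_v|$. Train it on

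$$\widetilde J=\mathbb E\,\tilde z(x)_y-\tfrac12\|\Theta\|_{L^2(\nu)}^2 .$$

The scores follow (1) with $\widetilde J$ in place of $J$. At the same time, $\Theta$ starts at zero and takes unit gradient steps in $L^2(\nu)$, with errors of norm at most $\tau$.

**Proposition 2 (Joint training).** *In Theorem 2, assume also $n>m$. Take instead $T=1+r(1+\lceil2n^LR/\eta\rceil)$ and $\tau\le\min\{\varepsilon/4,\,1/(8n\eta T)\}$. With probability at least $3^{-r}$, the same bound on attention holds and $\mathbb E\|\tilde z(x)-e_y\|^2\le\varepsilon^2$.*

The next result answers (Q2). Let $\alpha_H$ be the best accuracy for predicting $F$ from the labels merged into the root of $\mathcal T/H$. If $H$ is incomplete, then $\alpha_H<1$, and $\alpha_H$ does not depend on $n$.

**Theorem 3 (The leap is the exact exponent).**

*(a) Let $H$ be incomplete and let $p\ge1$ be an integer with $N\ge6mp$. Consider an SQ learner that knows the task and $(\pi_h)_{h\in H}$, and makes $Q$ queries with*

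$$\tau^2\ge9\,(3mp/N)^{w(H)}.$$

*Let the other permutations be uniform and independent. There is a valid oracle for which, with probability at least $1-(Q+1)3^{-p}$, the learner's accuracy is at most $\alpha_H+n^{-1/2}+\tau$.*

*(b) For every fixed task and all large $n$, all relevant permutations can be recovered with $rn^{r+1}$ queries of tolerance $\Omega(n^{-\ell/2})$. They can also be recovered in polynomial time from $O(n^\ell\log n)$ examples, with probability at least $1-1/n$.*

Taking $p=\Theta(\log n)$ in (a) shows that a learner with polynomially many queries needs $\tau^{-2}=\widetilde\Omega(n^\ell)$ to reach small error. The proof is in Appendix C.

**Deep formulas.** Fix $b,q\ge2$ and a distribution on gates $f:[q]^b\to[q]$. We consider only gates of positive probability. Let $\mu$ be a full-support *stationary* law on $[q]$, meaning that a random gate applied to independent $\mu$-inputs has output law $\mu$.

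The task of depth $K$ is the complete $b$-ary formula with independent random gates and $\mu$-distributed leaves. The position $o$ sits above the top gate and copies its value. All edges share one head. There are $m=\Theta(b^K)$ positions, and we take $n=m^2$, so that an instance has $m^3$ tokens. Write $\ell_K$ for the leap.

Let $U$ be the space of mean-zero functions in $L^2(\mu)$, of dimension $D=q-1$. Define operators on $U$ by

$$(M_{f,i}\varphi)(s)=\mathbb E[\varphi(f(X))\mid X_i=s]-\mathbb E\varphi(f(X)),\qquad X\sim\mu^{\otimes b},$$

and put $\bar M_i=\mathbb E_fM_{f,i}$. The gates are *balanced* if every single gate has output law $\mu$. A family of operators is *nilpotent* if every product of $D$ of its members, with repetitions allowed, vanishes.

We say that SQ learning *needs* $B$ if $Q+1/\tau\ge B$ is necessary to beat the best constant answer by a fixed margin with a fixed positive probability.

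**Theorem 4 (Trichotomy).** *Fix the target error. For every such gate distribution and $\mu$, exactly one of the following holds as $K\to\infty$.*

1. *$\ell_K=O(1)$, and stochastic gradient training with restarts takes time $\mathrm{poly}(m)$.*
2. *$K/(2D)\le\ell_K\le K+1$. Training takes time $m^{O(\log m)}$, and SQ learning needs $m^{\Omega(\log m)}$.*
3. *$\ell_K\ge2^{\lfloor K/D\rfloor}$. Training takes time $\exp(O(m\log m))$, and SQ learning needs $\exp(m^{\Omega(1)})$.*

*Unbalanced gates give $\ell_K=1$. Case 3 holds exactly when the gates are balanced and $\{M_{f,i}\}$ is nilpotent. Balanced gates outside case 3 are in case 2 whenever $\{\bar M_i\}$ is nilpotent. For $q=2$, the only other members of case 2 are the distributions concentrated on one literal.*

Appendix D gives the proof and an exact criterion separating cases 1 and 2 for all $q$.

**Remark 1.** One unbalanced gate makes CoT supervision unnecessary at every depth. At the other extreme, multiplication in any nontrivial finite group is in case 3. Very little supervision can change the class. Revealing one height-one value of an XOR formula makes a pair of sibling leaves spectral, and the leap drops from $2^K+1$ to at most $3$.

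**Remark 2.** A drive floor is not necessary for efficient learning. For recursive majority, spectral sets contain only leaves. By Lemma 1 below, $\Psi$ then has no linear term, so the gradient at $\theta=0$ is exactly zero. Training from random signs still takes polynomial time.

## 5 Generalization Analysis

The trained scores encode the naming convention and nothing about the shape of the tree.

**Corollary 1.** *Suppose the conclusion of Theorem 2 holds. Take any test task with $m'$ positions whose edges use relevant heads with the same $\pi$, and equip the model with its rules. Multiply the scores by $\beta\ge1$. Then on every instance,*

$$z_P(x)_y\ge1-m'\,(\varepsilon/2m)^\beta .$$

*Proof.* Let $g_j$ be the gaps between the correct score and the wrong scores in a column. Theorem 2 gives $\sum_je^{-g_j}\le\varepsilon/(2m)$, so $\sum_je^{-\beta g_j}\le(\varepsilon/2m)^\beta$. An execution makes fewer than $m'$ draws, and it is right if all of them are right. Apply a union bound and Proposition 1. ∎

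This is the first-error argument of Anonymous (2027). Names are reused across positions here, so $n$ does not limit the size of the test tree. With hard attention the trained model is exact at every size and depth.

## 6 Conclusion and Limitations

In this model, one integer determines how hard it is to learn routing from final answers, and gradient training attains it up to a constant factor in the exponent. For deep formulas there are exactly three regimes. Superpolynomial hardness requires every gate to preserve the distribution of values.

The model differs from that of Anonymous (2027). It has distractor copies, position masks, one-hot names, direct access to a line's own label, and a reward objective. The results therefore do not decide the drive floor for their data distribution. The module is fixed except in Proposition 2, whose width is exponential in $m$. The trichotomy assumes a stationary leaf law and one shared head, while Theorems 1 to 3 assume neither. The lower bounds apply to SQ learners, including (1) with adversarial errors, and not to arbitrary algorithms. Whether plain stochastic gradient training attains the exact exponent $\ell$ remains open.

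## A Proof of Theorem 1

Run an execution $j$ of $P$ and an execution $j'$ of $P'$, independently given $x$. Put $I_v=\mathbf 1\{j_v=j'_v\}$, so that $I_o=1$.

The indices are independent of the labels. Given the indices, $\xi_j$ and $\xi_{j'}$ have law $\nu$, agree where $I_v=1$, and are independent elsewhere. Each Efron–Stein component has mean zero in each of its coordinates. Hence, for any $\Theta$,

$$\mathbb E\langle\Theta(\xi_j),e_{F(\xi_{j'})}\rangle=\sum_S\langle\Theta_S,F_S\rangle\,\Pr(I_v=1\text{ for all }v\in S). \tag{2}$$

**The law of the matches.** Expose the positions from the root down. Let $c$ be a child of $v$, with head $h$. The permutation $\sigma_c$ is independent of everything exposed before $c$.

If $I_v=1$, both executions use the same uniform operand name, so $I_c=1$ with probability

$$\langle P_h,P'_h\rangle/n=(1+N\gamma_h)/n .$$

If $I_v=0$, they use a uniform pair of distinct names. The rows of $P'_h$ sum to one, so $\sum_{i,k,k'}P_h[i,k]P'_h[i,k']=n$. Thus $I_c=1$ with probability

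$$\frac{n-\langle P_h,P'_h\rangle}{nN}=\frac{1-\gamma_h}{n}.$$

Let $\rho$ be the Bernoulli$(1/n)$ law, and put $\chi(1)=N^{1/2}$ and $\chi(0)=-N^{-1/2}$. Both cases are described by

$$\Pr(I_c=s\mid\text{past})=\rho(s)\,\bigl(1+\gamma_h\chi(s)\chi(I_v)\bigr).$$

Multiply over the edges and expand. For an edge set $A$, write $\gamma^A=\prod_{e\in A}\gamma_{h(e)}$. The probability in (2) is $\Psi_S(\gamma)=\sum_Ac_A(S)\gamma^A$, where

$$c_A(S)=N^{\deg_A(o)/2}\prod_{v\in S\setminus\{o\}}\frac{N^{\deg_A(v)/2}}{n}\prod_{v\notin S\cup\{o\}}\mathbb E_\rho\chi^{\deg_A(v)} . \tag{3}$$

The moments are

$$\mathbb E_\rho\chi^d=N^{d/2-1}\,\frac{N+(-1)^dN^{2-d}}{n}. \tag{4}$$

This equals $1$ for $d=0$ and $0$ for $d=1$. For $d\ge2$ the fraction lies in $(0,1]$ and tends to one as $n\to\infty$. All coefficients are therefore nonnegative. At $\gamma=\mathbf 1$ every $I_v$ equals one, so $\Psi_S(\mathbf 1)=1$. Taking $\Theta=e_F$ in (2) proves the theorem. ∎

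We also need the sizes of the coefficients. Call an edge set $A$ of $\mathcal T/H$ *admissible* for $S$ if all its vertices of degree one lie in $S_H\cup\{o\}$. Let $u(A,S)$ count the non-root vertices that lie in $S_H$ or meet $A$.

**Lemma 1.** *Set $\gamma_h=1$ for $h\in H$. Then $\Psi_S=\sum_Ac_A(S)\gamma^A$, summed over admissible edge sets of $\mathcal T/H$, with the following properties.*

1. *$0<c_A(S)N^{-|A|}\le N^{-u(A,S)}$, and the ratio of the two sides tends to one as $n\to\infty$.*
2. *If $A\ne\emptyset$, then $u(A,S)\ge\max\{|A|,\operatorname{ord}_H(S)\}$.*
3. *$c_\emptyset(S)=n^{-|S_H|}$. A path $A$ realizing $d_H(S)$ has $u(A,S)=\operatorname{ord}_H(S)$ and $c_A(S)=Nn^{-|S_H|}$.*

*Proof.* An edge with $\gamma_h=1$ copies the match indicator. So (3) applies on $\mathcal T/H$ with $S_H$ in place of $S$, and parts 1 and 3 follow from (4).

For part 2, distinct edges have distinct lower endpoints, so $u\ge|A|$. A nonempty admissible forest contains a path between two members of $S_H\cup\{o\}$. A shortest such path has at least $d_H(S)-1$ interior vertices, and none of them is in that set. ∎

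## B Proofs of Theorem 2 and Proposition 2

Put $\varepsilon_0=\varepsilon/(8m)$ and $\lambda=\kappa n^{2-2L}/4$, so that

$$R=\frac{26n^2}{\lambda\varepsilon_0}\log\frac{26n}{\varepsilon_0}.$$

Let $a_{h,k}=P_h[\pi_h(k),k]$ be the correct mass in a column. Then $\gamma_h=(\sum_ka_{h,k}-1)/N$.

**Initialization.** The variables $na_{h,k}$ are independent and identically distributed. They have mean one by symmetry and are at most $e^2$. Their variance is bounded below by an absolute constant, because flipping the correct score changes $a_{h,k}$ by $\Omega(1/n)$ whatever the other scores are. By the Berry–Esseen theorem,

$$\Pr\Bigl(\sum_ka_{h,k}\ge1+2/n\Bigr)\ge\tfrac12-O(n^{-1/2})\ge\tfrac13 .$$

Assume this event for all heads. It has probability at least $3^{-r}$.

**Progress is not lost.** Fix a column with correct mass $a$ and odds $\omega=(1-a)/a=\sum_je^{-g_j}$, where the $g_j$ are its score gaps. Write $\Lambda_h=\partial_h\Psi(\gamma)$, which is nonnegative when $\gamma\ge0$. In that case the gradient of the correct score is $\Lambda_ha(1-a)/N$, and the gradient of every wrong score is nonpositive. Hence

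$$\log\omega_{t+1}\le\log\omega_t-\eta\Lambda_h\,a(1-a)/N+2\eta\tau . \tag{5}$$

Now $2\eta\tau T\le1/(2n)$. If $\gamma\ge0$ at all times before $t\le T$, then for every $s\le t$,

$$\omega_t\le e^{1/(2n)}\omega_s,\qquad a_t\ge e^{-1/(2n)}a_s . \tag{6}$$

It follows that at time $t$,

$$\sum_ka_{h,k}\ge\Bigl(1-\frac1{2n}\Bigr)\Bigl(1+\frac2n\Bigr)\ge1+\frac1n .$$

By induction, (5), (6) and $\gamma_h\ge n^{-2}$ hold up to time $T$. Since $\omega_0\le e^2N$, we also have $\omega\le13N$ and $a\ge1/(13n)$ throughout.

Call a column *settled* once its odds have reached $\varepsilon_0$ or less. Call a head settled when all its columns are. By (6), a settled column keeps $\omega\le2\varepsilon_0$. A settled head therefore keeps $\gamma_h\ge1-4\varepsilon_0\ge1-1/(2m)$.

**Each phase settles a head.** Divide time into $r$ phases of $\lceil R/\eta\rceil$ steps. Let $H$ be the set of heads settled at the start of a phase, and suppose it is incomplete. Choose $S$ as in the hypothesis, and choose a head $h\notin H$ on a path realizing $d_H(S)$.

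The polynomial $\partial_h\Psi_S$ has nonnegative coefficients and degree less than $m$. Its value is thus at least $(1-\frac1{2m})^m\ge\frac12$ times its value with the coordinates in $H$ raised to one. Keeping only the path term of Lemma 1 gives, throughout the phase,

$$\Lambda_h\ge\frac\kappa2\,Nn^{-|S_H|}\,n^{-2(d_H(S)-1)}\ge\frac\kappa4\,n^{-2(\operatorname{ord}_H(S)-1)}\ge\lambda .$$

An unsettled column has $1-a\ge\varepsilon_0/2$, so $a(1-a)\ge\varepsilon_0/(26n)$. If a column of $h$ stayed unsettled for the whole phase, (5) would give at its end

$$\log\omega\le\log(13n)-\frac{R\lambda\varepsilon_0}{26n^2}+\frac12<\log\varepsilon_0 .$$

This is a contradiction, so $h$ settles.

After $r$ phases all relevant heads are settled, with wrong mass at most $2\varepsilon_0=\varepsilon/(4m)$ per column. A union bound over the draws leading to labels on which $F$ depends proves Theorem 2. ∎

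**Samples.** The derivative of an execution's log-probability with respect to one score has absolute value at most $m$. The per-example gradient and the REINFORCE estimator are therefore unbiased, with entries in $[-m,m]$. By Hoeffding's inequality, fresh batches of size $\lceil2m^2\tau^{-2}\log(2rn^2T/\delta)\rceil$ satisfy (1) at all steps with probability at least $1-\delta$.

**Proof of Proposition 2.** By (2), $\mathbb E\,\tilde z(x)_y=\sum_S\Psi_S(\gamma)\langle\Theta_S,F_S\rangle$. The unit step thus gives

$$\Theta_{t+1}=\sum_S\Psi_S(\gamma_t)F_S+\Delta_t,\qquad\|\Delta_t\|\le\tau .$$

The derivative of $\widetilde J$ in $\gamma_h$ is zero at time $0$. At time $t\ge1$ it equals

$$\widetilde\Lambda_h=\sum_SW_S\,\Psi_S(\gamma_{t-1})\,\partial_h\Psi_S(\gamma_t)$$

plus a remainder. On $[0,1]^r$ we have $\widetilde\Lambda_h\ge0$ and $0\le\partial_h\Psi_S\le m$. By Cauchy–Schwarz the remainder is at most $m\tau$ in absolute value, and it changes each score gradient by at most $m\tau/N\le\tau$. So (5) holds with $\widetilde\Lambda_h$ and error $2\tau$, and (6) follows as before.

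After the first step of a phase, the chosen set has $\Psi_S(\gamma_{t-1})\ge\frac12n^{-|S_H|}\ge\frac12n^{-L}$. Hence $\widetilde\Lambda_h\ge\lambda/(2n^L)$, and the longer phases settle all relevant heads by time $T-1$.

At that time $\Psi_S\ge1-\varepsilon/4$ for every spectral $S$, so $\|\Theta_T-e_F\|\le\varepsilon/2$. Jensen's inequality gives $\|\tilde z-z_P\|\le\varepsilon/2$. Finally $\|z_P-e_y\|\le\sqrt2\,\varepsilon/4$, and the triangle inequality finishes the proof. ∎

## C Proof of Theorem 3

Fix an incomplete $H$ and the permutations on $H$, and put $w=w(H)$. Write $z_\pi$ for the one-hot answer under $\pi$. Let $z_*$ be the output with correct heads on $H$ and uniform heads elsewhere. Put $g_\pi=z_\pi-z_*$.

For $h\notin H$, let $X_h$ be the number of points at which $\pi_h$ and $\pi'_h$ agree, minus one. A uniform head has $\gamma_h=0$ against any other head. Theorem 1 and Lemma 1 therefore give

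$$\mathcal K(\pi,\pi'):=\langle g_\pi,g_{\pi'}\rangle=\langle z_\pi,g_{\pi'}\rangle=\sum_SW_S\sum_{A\ne\emptyset}c_A(S)N^{-|A|}X^A . \tag{7}$$

### C.1 Lower bound

**Correlations are small.** Fix $\pi$ and let $\pi'$ be uniform. The $s$-th moment of the number of fixed points of a uniform permutation is at most the Bell number $B_s\le s!$. Hence $\mathbb E|X_h|^s\le1+s!\le s^s$ for $s\ge2$. Also $\|X_h\|_1\le\|X_h\|_2=1$. By Hölder's inequality, $\|X^A\|_p\le(tp)^t$ when $|A|=t$.

There are at most $(3m/t)^t$ edge sets of size $t$. Using Lemma 1, $\sum_SW_S=1$ and $N\ge6mp$, we obtain

$$\|\mathcal K(\pi,\cdot)\|_p\le\sum_{t\ge1}(3mp)^tN^{-\max\{t,w\}}\le3\,(3mp/N)^w\le\tau^2/3 .$$

**One query detects few permutations.** Fix $\phi$ with $\|\phi\|\le1$. Let $\mathcal B=\{\pi:|\langle\phi,g_\pi\rangle|>\tau\}$, and suppose it has density $\beta>0$. Let $s_\pi$ be the sign of $\langle\phi,g_\pi\rangle$. By Cauchy–Schwarz and Hölder,

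$$\tau^2<\bigl\|\mathbb E_{\pi\in\mathcal B}\,s_\pi g_\pi\bigr\|^2\le\mathbb E_{\pi,\pi'\in\mathcal B}|\mathcal K(\pi,\pi')|\le\beta^{-1/p}\tau^2/3 .$$

Thus $\beta<3^{-p}$.

**The oracle.** Let the oracle answer $\langle\phi,z_*\rangle$ whenever this is valid, and truthfully otherwise. Fix the learner's randomness and run it on the answers $\langle\phi,z_*\rangle$. This produces $Q$ queries and a predictor $\hat y$, none of which depends on the unknown permutations.

Treat $e_{\hat y}$ as one more query. Outside a set of $\pi$ of density $(Q+1)3^{-p}$, the real run coincides with this one and has accuracy at most $\langle e_{\hat y},z_*\rangle+\tau$.

Let $\bar z$ be the conditional expectation of $z_*$ given the true labels at the positions merged into the root. It equals $\sum_{S:S_H=\emptyset}F_S$ evaluated at those labels, so $\langle e_{\hat y},\bar z\rangle\le\alpha_H$. By Theorem 1 and Lemma 1,

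$$\|z_*-\bar z\|^2=\|z_*\|^2-\|\bar z\|^2=\sum_{S:S_H\ne\emptyset}W_Sn^{-|S_H|}\le1/n .$$

This proves (a). ∎

### C.2 Upper bound

Suppose the permutations on $H$ have been recovered. We show how to recover at least one more.

By (7) and Lemma 1, the coefficients of $N^w\mathcal K$ converge to those of a polynomial $\sum_{A\neq\emptyset}b_AX^A$. All $b_A$ are nonnegative and at least one is positive. Let $\Delta$ be the least positive $b_A$. Let $H'$ be the set of heads that occur in some $A$ with $b_A>0$. This set is nonempty, disjoint from $H$, and computable from the task and $H$.

**Pinned queries.** For a name $k$ and guesses $\mathbf j=(j_h)_{h\notin H}$, define

$$\phi_{k,\mathbf j}=\mathbb E_{\pi'}\bigl[g_{\pi'}\bigm|\pi'_h(k)=j_h\text{ for all }h\notin H\bigr].$$

Its score $\mathbb E\phi_{k,\mathbf j}(x,y)$ is the conditional mean of (7). The $X_h$ are independent under this conditioning. Let $Y$ be Poisson with mean one.

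- If $j_h=\pi_h(k)$, then $X_h$ counts the fixed points of a uniform permutation of $n-1$ elements. Its moments converge to those of $Y$.
- Otherwise, the $s$-th factorial moment of $X_h+1$ is the ratio of falling factorials $(n-2)_s/(n-1)_s$, which tends to one. The moments of $X_h$ converge to those of $Y-1$.

For $s\ge1$, $\mathbb EY^s$ counts the partitions of an $s$-set, and $\mathbb E(Y-1)^s$ counts those without singletons. Both are integers, and $\mathbb EY^s>\mathbb E(Y-1)^s\ge0$.

Consequently, $N^w$ times the score converges to a limit that depends only on which guesses are correct. The limit is largest when all are correct. It falls by at least $\Delta$ if a guess in $H'$ is wrong.

Estimate all $n^{r+1}$ or fewer scores to within $\Delta N^{-w}/8$. For large $n$ and each $k$, any maximizer $\mathbf j$ then has $j_h=\pi_h(k)$ for all $h\in H'$. Add $H'$ to $H$ and repeat. After at most $r$ rounds, $H$ contains every relevant head.

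**Resources.** The squared norm $\|\phi_{k,\mathbf j}\|^2$ is the mean of $\mathcal K(\pi',\pi'')$ for two independent tuples with the same pins. This equals the score when all guesses are correct, which is $O(N^{-w})$. After normalizing the query, a tolerance of order $N^{-w/2}$ suffices.

The same bound controls the variance of $\phi_{k,\mathbf j}(x,y)$. The median-of-means estimator thus reaches the required accuracy for all queries of a round from $O(n^w\log n)$ fresh examples, with failure probability at most $1/(rn)$.

Finally, an execution inspects fewer than $m$ entries of $\pi'$. Each query can therefore be evaluated exactly by summing over at most $n^m$ executions. This proves (b). ∎

## D Proof of Theorem 4

There is one head, so $\ell_K$ is the least value of $\operatorname{ord}(S):=\operatorname{ord}_\emptyset(S)$ over nonempty spectral sets. Constants $c>0$ depend only on the gate distribution and $\mu$, and may change from line to line. Operator norms are Hilbert–Schmidt norms.

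### D.1 Components as products of local operators

For $I\subseteq[b]$, let $G_{f,I}:U\to U^{\otimes I}$ send $\varphi$ to the $I$-component of $\varphi\circ f$ under $\mu^{\otimes b}$. Put $\bar G_I=\mathbb E_fG_{f,I}$. Then $G_{f,\{i\}}=M_{f,i}$. Stationarity says that $\bar G_\emptyset=0$, and balance says that $G_{f,\emptyset}=0$ for every $f$.

For a nonempty set $S$ of vertices of the formula, let $C_S$ send $\varphi\in U$ to the $S$-component of $\varphi(F)$. The centered indicators of the symbols span $U$, so $W_S$ and $\|C_S\|^2$ agree up to constant factors.

For a single leaf, $C_S$ is the identity. Otherwise, let $v$ be the top vertex and $f$ its random gate. Let $S_i$ be the part of $S$ in the $i$-th subtree, and put $I=\{i:S_i\ne\emptyset\}$. The values of the subtrees are independent with law $\mu$, and a product of components on disjoint sets of variables is again a component. Therefore

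$$C_S=\Bigl(\bigotimes_{i\in I}C_{S_i}\Bigr)\circ\begin{cases}\bar G_I,&v\notin S,\\ G_{f,I}-\bar G_I,&v\in S.\end{cases} \tag{8}$$

The *span* of $S$ is the set of formula vertices whose subtrees meet $S$. By (8), $C_S$ is composed of one local operator for each internal vertex of the span. Call such a vertex *plain* if it is not in $S$ and has exactly one child in the span. Its operator is then some $\bar M_i$.

**Lemma 2.** *Let $(B_i)$ be a finite family of operators on $U$, and write $B_\omega$ for the product along a word $\omega$. Let $\mathcal N$ be the common kernel, and $\mathcal R$ the sum of the images, of the products of length $D$. Then $\mathcal R$ is invariant under every $B_i$, and there is $c>0$ such that for all $t\ge0$,*

$$\sum_{|\omega|=t}B_\omega^\top B_\omega\succeq c^t\operatorname{Proj}_{\mathcal N^\perp},\qquad\sum_{|\omega|=t}B_\omega B_\omega^\top\succeq c^t\operatorname{Proj}_{\mathcal R}.$$

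*Proof.* The common kernels $\mathcal N_t$ of the words of length $t$ increase, and $\mathcal N_{t+1}=\bigcap_iB_i^{-1}\mathcal N_t$. They are therefore constant from $t=D$ on.

Put $E=\operatorname{Proj}_{\mathcal N^\perp}$. The positive semidefinite operator $\sum_iB_i^\top EB_i$ has kernel exactly $\mathcal N$, so it dominates $cE$. Iterating and using $\mathrm{Id}\succeq E$ gives the first inequality. The same argument for the transposes gives the second inequality and the invariance of $\mathcal R$. ∎

### D.2 Growth of the leap

**Unbalanced gates.** By (8), the singleton consisting of the top gate has a positive weight that does not depend on $K$. Its order is one.

From now on assume balance. Then, in the span of a spectral set, every internal vertex has a child in the span.

**Nilpotent $\{M_{f,i}\}$.** Suppose $D$ consecutive vertices of the span each have exactly one child in the span. Their composite operator is a linear combination of products of $D$ of the $M_{f,i}$, so $C_S=0$.

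The span of a spectral set therefore at least doubles in width every $D$ levels. Its leaves belong to $S$, so $\operatorname{ord}(S)\ge|S|\ge2^{\lfloor K/D\rfloor}$.

**Non-nilpotent $\{M_{f,i}\}$.** Fix a path from the top gate to a leaf, with slots $i_1,\dots,i_K$. By (8) and Parseval's identity in the gate labels, the sum of $\|C_S\|^2$ over the subsets of the path that contain the leaf is

$$\mathbb E_{f_1,\dots,f_K}\|M_{f_K,i_K}\cdots M_{f_1,i_1}\|^2 .$$

By Lemma 2, the sum over all paths is at least $c^K$. Only $(2b)^K$ sets are involved. One of them has $W_S\ge c^K$, and its order is at most $K+1$.

It remains to split this case into bounded and linear growth. Let $\mathcal N$ and $\mathcal R$ be the spaces of Lemma 2 for the family $\{\bar M_i\}$. Consider two conditions.

- **(A)** In the formula of depth one, some $S$ with $|S|\ge2$ has $C_S\neq0$ on $\mathcal R$.
- **(B)** At some depth $K_0$, some spectral set contains an internal vertex, and all vertices of its span at heights $1,\dots,D$ are plain.

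*If (A) holds, the leap is bounded.* Place that set below a plain path with slot word $\omega$ of length $K-1$. The resulting set has order at most $b+1$ and operator $C_S\bar M_\omega$. By Lemma 2,

$$\sum_\omega\|C_S\bar M_\omega\|^2\ge c^{K-1}\|C_S\operatorname{Proj}_{\mathcal R}\|^2 .$$

One of the $b^{K-1}$ placements therefore has weight at least $c^K$.

*If (B) holds, the leap is bounded.* Suppose the span has $t$ vertices at height $D$. Cutting there gives

$$C_S=(\bar M_{\omega_1}\otimes\dots\otimes\bar M_{\omega_t})\,C^{\mathrm{top}},\qquad|\omega_i|=D,$$

where $C^{\mathrm{top}}$ maps $U$ to $U^{\otimes t}$-valued functions of the gates above the cut. Each $\bar M_{\omega_i}$ vanishes on $\mathcal N$, so $\operatorname{Proj}_{\mathcal N^\perp}^{\otimes t}C^{\mathrm{top}}\neq0$.

At depth $K\ge K_0$, keep the top part and attach $t$ plain paths of length $s=D+K-K_0$. By the tensor power of the first inequality in Lemma 2, the squared norms over all $b^{ts}$ choices sum to at least

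$$c^{ts}\,\bigl\|\operatorname{Proj}_{\mathcal N^\perp}^{\otimes t}C^{\mathrm{top}}\bigr\|^2 .$$

Some choice has weight at least $c^K$. It has $|S|$ elements, one of which is within distance $K_0$ of $o$. Its order is thus less than $|S|+K_0$.

*If both fail, the leap is linear.* Since (A) fails and the gates are balanced, the operator of every non-plain internal vertex vanishes on $\mathcal R$. A run of $D$ plain vertices maps into $\mathcal R$, and further plain vertices preserve $\mathcal R$. So in a spectral set, no non-plain internal vertex lies below such a run.

Let $S$ be spectral and nonempty. If $|S|>K/(2D)$, its order exceeds $K/(2D)$. Suppose instead that $|S|\le K/(2D)$ and that $S$ contains $t$ leaves.

The span has $|S|-t$ internal vertices in $S$ and at most $t-1$ branching vertices. It thus has at most $|S|-1$ non-plain internal vertices. Each of them is preceded only by plain runs shorter than $D$, so it lies at depth less than $(|S|-1)D\le K/2-D$ below the top gate.

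All internal vertices of the span of height at most $K/2+D$ are therefore plain. Since (B) fails, $S$ consists of leaves only. Any two of them have their common ancestor above height $K/2$, and each is at distance $K+1$ from $o$. Hence $\operatorname{ord}(S)\ge K$. In either case the order is at least $K/(2D)$.

**The stated criteria.** Balanced gates with non-nilpotent $\{M_{f,i}\}$ are thus in case 1 exactly when (A) or (B) holds. If $\{\bar M_i\}$ is nilpotent, both conditions fail.

Now let $q=2$ and suppose some $\bar M_i\ne0$, so that $\mathcal R=U$. If (A) fails, every gate satisfies $\varphi(f(X))=\sum_i(\bar M_i\varphi)(X_i)$. The left side takes two values, so exactly one $\bar M_i$ is nonzero, and the gate is one fixed literal. The only nonempty spectral set is then a single leaf, of order $K+1$.

### D.3 From the leap to running time

For the upper bounds, apply Theorem 2 with $r=1$, $n=m^2$, and the batch size of Appendix B.

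- In case 1, take $L=O(1)$ and $\kappa=c^K=m^{-O(1)}$.
- In case 2, take $L=K+1$ and $\kappa=c^K$.
- In case 3, take $L=m$ and $\kappa=c\,2^{-m}$. This is valid because the nonempty sets have total weight $1-\sum_s\mu(s)^2>0$, and every order is at most $m$.

For the lower bounds, apply Theorem 3(a) with $H=\emptyset$, $p=\lfloor\sqrt m\rfloor$ and $\tau_0=m^{-\ell_K/5}$. Since $3mp/N\le4m^{-1/2}$, its hypotheses hold for large $m$. Here $\alpha_\emptyset=\max_s\mu(s)$ and $n^{-1/2}+\tau_0\to0$. An oracle of tolerance $\tau_0$ is valid for every larger tolerance. So beating the best constant answer by a fixed margin, with fixed positive probability, requires

$$Q+1/\tau\ge\min\{m^{\ell_K/5},\,2^{\sqrt m}\}$$

for large $m$. This is $m^{\Omega(\log m)}$ in case 2 and $\exp(m^{\Omega(1)})$ in case 3. ∎

**The examples in Section 1.** AND and OR are unbalanced. For majority, $\bar M_i=1/2$ and the cubic component is nonzero, so three sibling leaves form a spectral set of order four. For randomly negated majority every $\bar G_I$ vanishes, so a spectral set contains its whole span, and $\ell_K=K+1$. For XOR the only nonempty spectral set consists of all the leaves, and its order is $2^K+1$.
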